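# DISCRETE DYNAMIC PROGRAMMING: THE CONTINUOUS CRITERIA FOR WHICH RANDOMIZED STATIONARY POLICIES SUFFICE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper determines, under continuity hypotheses, the optimality criteria for which nothing is lost by using randomized stationary policies in finite state and action Markovian decision processes. The criterion need not be linear, convex, monotone or time consistent, and the policy may depend on the initial distribution. Sections 2 and 3 treat criteria that depend on the whole distribution of the reward sequence. Section 4 treats criteria that depend on the expected rewards, long run averages included.

Blackwell [2] and Veinott [18] found stationary optimal policies for the sensitive discount criteria. Veinott did so also for total rewards with nonnegative transient matrices, which cover negative interest rates and the exponential utilities of Howard and Matheson [8]. For nonlinear criteria the main tool is the following fact: for a *given* discount factor, the discounted state–action frequencies of any policy are those of a randomized stationary policy (Borkar [3], Altman [1]). The theories of constrained and of convex decision processes [1], [19] rest on it. Stationary policies do not suffice for sums of values with different discount factors [6], [11], or for constraints on multichain average rewards [7]. It is natural to ask where the boundary lies.

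The closest converse known to us is that of Kozachinskiy [10, Theorem 9.1]. He showed that the expectation of a continuous payoff always has a pure stationary maximizer only if the payoff is a discounted sum with variable discount factors. Related characterizations start from recursion, independence or invariance axioms (Epstein [5], Jonsson [9], Marthe, Garivier and Vernade [13], Shakerinava, Ravanbakhsh and Oberman [17]). These results do not reach criteria for which randomization is needed and the principle of optimality fails.

In Section 2 the process emits labels from a finite set and is transient, and the criterion is continuous in a weighted total variation norm. Each label may have its own discount factor. Theorem 1 shows that stationary policies suffice if and only if the following holds. *Whenever the discounted label counts of a distribution lie between those of two others for every choice of the discount factors, some mixture of those two is at least as good.* It also shows that if stationary policies ever fail to suffice, they fail in a finite horizon problem with a single binary choice.

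Section 3 gives consequences. A differentiable criterion qualifies exactly when each of its derivatives is a discounted reward. The worst case over a compact family of discount factors qualifies whenever the worst factor is unique. This gives criteria that are neither functions of one set of discounted frequencies nor suprema of such functions. For weakly continuous criteria transience can be dropped.

In Section 4 the chain structure is arbitrary, the rewards are unrestricted vectors, and the competing policies have finite memory. Continuity is assumed only with respect to adding a constant to all rewards. Theorem 2 characterizes the criteria by two inequalities. The first is what the classical frequency argument uses, and the second accounts for zero interest. It follows that the only concave criteria of this kind are the concave functions of the discounted reward vector at one interest rate, and the nondecreasing concave functions of a scalar gain.

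We do not treat general discontinuous criteria, such as lexicographic ones or probabilities of tail events.

**2. Criteria depending on the distribution of rewards: transient case.**

*Preliminaries.* Fix a finite set $\Sigma$ of *labels*, for example the possible rewards, and a number $\gamma\ge1$. A *model* consists of a finite state set, finite action sets, an initial distribution, and probabilities $p(\sigma,t\mid s,a)$ of emitting $\sigma$ and moving to $t$ when action $a$ is taken in state $s$. With the remaining probability the process stops.

A *policy* chooses actions at random, given the past states, actions and labels. It is *stationary* if its probabilities depend only on the current state, and *pure* if they are zero or one. For a pure stationary policy $f$, let $P(f)$ be the transition matrix. A model is *admissible* if $\gamma P(f)$ is transient for every $f$. For $\gamma=1$ this is ordinary transience.

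In an admissible model, Corollary 2 of [18] gives a vector $v\ge1$ with $1+\gamma P(f)v\le v$ for all $f$. Hence $\gamma P(f)v\le\kappa v$ for some $0<\kappa<1$, and under every policy

$$\Pr(\text{at least } n \text{ labels are emitted})\le K(\kappa/\gamma)^n. \tag{1}$$

Here and below $K$ denotes a constant, not always the same one.

Write $|w|$ for the length of a word $w$ and $\emptyset$ for the empty word. Put $\omega(w)=(|w|+1)\gamma^{|w|}$. The real functions $x$ on words with $\|x\|\equiv\sum_w|x(w)|\omega(w)<\infty$ form a Banach algebra under concatenation. We identify a word with the unit mass on it, and write $U(x)=\sum_w x(w)U(w)$ for a function $U$ on words.

Let $\Omega$ be the set of probability laws of finite norm. Let $\Omega_N$ consist of those carried by words of length at most $N$, and let $\Omega_{\rm fin}=\bigcup_N\Omega_N$, a dense subset of $\Omega$. By (1), the law $\mu_\pi$ of the word emitted under a policy $\pi$ lies in $\Omega$. It depends continuously on $\pi$ when $\pi$ is stationary.

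A *criterion* is a continuous function $\varphi:\Omega\to\mathbb R$. *Stationary policies suffice* for $\varphi$ in a model if some stationary policy maximizes $\varphi(\mu_\pi)$ over all policies.

A *discount vector* is an element $\beta$ of $B\equiv[0,\gamma]^\Sigma$. For $w=\sigma_1\cdots\sigma_n$ put

$$\beta^w=\beta_{\sigma_1}\cdots\beta_{\sigma_n},\qquad X_w(\beta)=\sum_{i=1}^n\beta^{\sigma_1\cdots\sigma_{i-1}}e_{\sigma_i},$$

where the $e_\sigma$ are the unit vectors of $\mathbb R^\Sigma$. Extend $X$ linearly. Then $X_\mu(\beta)$ is the vector of expected discounted label counts. With $|\cdot|$ the sum norm,

$$X_{uw}(\beta)=X_u(\beta)+\beta^uX_w(\beta),\qquad |X_x(\beta)|\le\|x\|. \tag{2}$$

A *discounted reward* is a function of the form $\mu\mapsto r_0+r\cdot X_\mu(\beta)$, with $r_0\in\mathbb R$, $r\in\mathbb R^\Sigma$ and $\beta\in B$. A set $C\subset\Omega$ *covers* $\mu$ if for every $\beta\in B$ there is a $\nu\in C$, which may depend on $\beta$, with $X_\nu(\beta)=X_\mu(\beta)$.

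Call a model *simple* if its transition graph is acyclic, each state has at most two actions, and each path meets at most one state with two actions. Call it a *one-choice model* if, in addition, only one state has two actions. Simple models are admissible. Their stationary laws form the convex hull of their pure stationary laws. Every law in $\Omega_{\rm fin}$ is generated by a simple model without choices, namely its prefix tree.

THEOREM 1. *For a continuous $\varphi:\Omega\to\mathbb R$ the following are equivalent.*

1°. *Stationary policies suffice in every admissible model.*

2°. *Stationary policies suffice in every one-choice model.*

3°. *$\varphi(\mu)\le\max_C\varphi$ whenever a line segment $C\subset\Omega$ covers $\mu$.*

4°. *$\varphi(\mu)\le\max_C\varphi$ whenever a convex polytope $C\subset\Omega$ covers $\mu$.*

The substantial implications are 2° ⇒ 4° and 4° ⇒ 1°. Neither the level sets of $\varphi$ nor the set of stationary laws of a model need be convex. For the first implication we enlarge convex subsets of a level set until they can be separated by discounted rewards. For the second we remove the memory of a policy in many small steps.

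*Separation by discounted rewards.* The first lemma is the linear case. Its idea is that of [10].

LEMMA 1. (a) *Let $\psi$ be a function on $\Omega_N$ for which stationary policies suffice in all one-choice models whose laws lie in $\Omega_N$. If $\psi$ is differentiable at $x$ with derivative $U$, then*

$$U(d)\,U(\sigma d)\ge0 \tag{3}$$

*for every label $\sigma$ and every $d$ of total mass zero carried by words of length less than $N$.*

(b) *Let $U$ be a function on all words that satisfies* (3) *for every $\sigma$ and every finitely supported $d$ of mass zero. Suppose $U(\sigma^nw)=O(n^3\gamma^n)$ for all $\sigma$ and $|w|\le1$. Then $U$ is a discounted reward.*

PROOF. (a) We may take $d=\nu_1-\nu_0$ with $\nu_i\in\Omega_{N-1}$. Consider a model that generates $x$ with probability $1-t$. With probability $t/2$ it starts in a state $s$, and with probability $t/2$ it emits $\sigma$ and then enters $s$. Action $i$ at $s$ generates $\nu_i$.

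Put $y_{ij}=(\nu_i+\sigma\nu_j)/2$. All four laws $x+t(y_{ij}-x)$ are attainable, and the stationary laws form the segment joining the two with $i=j$. Letting $t\downarrow0$ shows that neither $U(y_{01})$ nor $U(y_{10})$ exceeds $\max\{U(y_{00}),U(y_{11})\}$. This is (3).

(b) Suppose $U$ is not constant. A linear functional whose sign is never opposite to that of a given nonzero linear functional is a nonnegative multiple of it. So $U(\sigma d)=\beta_\sigma U(d)$ with $\beta_\sigma\ge0$. Put $r_\sigma=U(\sigma)-U(\emptyset)$. Taking $d=w-\emptyset$ and using induction on $|w|$ gives $U(w)=U(\emptyset)+r\cdot X_w(\beta)$. Some $r_\tau$ is nonzero, and $U(\sigma^n\tau)-U(\sigma^n)=\beta_\sigma^nr_\tau$. Hence $\beta_\sigma\le\gamma$. ∎

For a convex $D\subset\Omega_{\rm fin}$, let $H(D)$ be the set of laws attainable by arbitrary policies in simple models whose stationary laws all lie in $D$. It contains $D$. It is convex, because the initial distribution can choose at random between two models with disjoint state sets.

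LEMMA 2. *Let $D\subset\Omega_{\rm fin}$ be convex, contain a nonempty relatively open subset of $\Omega_{\rm fin}$, and satisfy $H(D)=D$. If $\mu\in\Omega$ is not in the closure $\bar D$, there is a discounted reward $U$ with $U(\mu)>\sup_DU$.*

PROOF. Let $D$ contain the relative ball of radius $\epsilon$ about $\nu$. For $x\in\Omega_{\rm fin}$ put

$$g(x)=\inf\{T\ge1:\ \nu+(x-\nu)/T\in D\}.$$

Then $g$ is convex, $g=1$ on $D$, and $g(x)\le\max\{1,\|x-\nu\|/\epsilon\}$. In particular $g(w)\le K\omega(w)$ for words $w$.

Stationary policies suffice for $g$ in simple models. To see this, let $T$ exceed $g$ at all the stationary laws of such a model. Run the model with probability $1/T$ and generate $\nu$ otherwise. The stationary laws of the new model lie in $D$, and therefore so do all its laws.

Choose $\lambda\in\Omega$ with $\|\lambda-\nu\|<\epsilon$ that charges every word and has $\lambda(\sigma^nw)$ at least a positive constant times $n^{-3}\gamma^{-n}$ for $n\ge1$ and $|w|\le1$. This is possible because those lower bounds have finite norm. Then $\lambda\in\bar D$. Choose $\mu'\notin\bar D$ strictly between $\mu$ and $\lambda$.

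A finite convex function is differentiable on a dense subset of the relative interior of its domain [15, Theorem 25.5]. So there are relative interior points $x_N$ of $\Omega_N$, converging to $\mu'$, at which the restriction of $g$ to $\Omega_N$ is differentiable. Since $\mu'\notin\bar D$, there is a $\delta>0$ with $g(x_N)\ge1+\delta$ for large $N$.

Let $U_N$ be the tangent affine function, regarded as a function on words of length at most $N$. Then $U_N\le g$ on $\Omega_N$ and $U_N(x_N)=g(x_N)$. Consequently

$$\sum_wx_N(w)\,[K\omega(w)-U_N(w)]\le K\|x_N\|-1-\delta, \tag{4}$$

and every term of the sum is nonnegative. As $x_N(w)\to\mu'(w)>0$, the numbers $U_N(w)$ are bounded for each $w$. Let $U$ be the pointwise limit of a subsequence.

By (4), $0\le K\omega(w)-U(w)\le K\|\mu'\|/\mu'(w)$. This gives the growth condition of Lemma 1(b), and (3) passes to the limit. Thus $U$ is a discounted reward, and in particular is continuous. We have $U\le1$ on $D$, hence on $\bar D$. Fatou's lemma applied to (4) gives $U(\mu')\ge1+\delta$. Since $U(\lambda)\le1$, it follows that $U(\mu)>1$. ∎

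*Removing the dependence on one history.* Fix an admissible model. Let $\mathcal H$ be a nonempty finite set of histories that contains the initial segments of its members. Let $\pi$ agree outside $\mathcal H$ with a stationary policy $q$. Take a longest $h\in\mathcal H$, let $s$ be its last state, and put

$$p_u=(1-u)\,q(\cdot\mid s)+u\,\pi(\cdot\mid h).$$

For $u,v\in[0,1]$, let $F(u,v)$ be the law of the policy that uses $p_u$ at $h$, uses $p_v$ at the histories outside $\mathcal H$ that end in $s$, and otherwise agrees with $\pi$. Thus $F(1,0)=\mu_\pi$, while $F(u,u)$ comes from a policy that is stationary outside $\mathcal H\setminus\{h\}$.

LEMMA 3. *Let $0<\eta\le u-v$. The segment joining $F(u-\eta,v)$ to $F(u,v+\eta)$ covers $F(u,v)$. Each point of this segment is within $K\eta^2$ of some $F(u',v')$ with $u'-v'=u-v-\eta$, where $K$ does not depend on $u,v,\eta$.*

PROOF. Fix $\beta$. For any two policies $\pi',\pi''$,

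$$X_{\mu_{\pi'}}(\beta)-X_{\mu_{\pi''}}(\beta)=\sum_{h'}\Pr\nolimits_{\pi'}(h')\,\beta^{h'}\Delta(h'). \tag{5}$$

Here $\beta^{h'}$ is the product of the discount factors along the history $h'$. The vector $\Delta(h')$ is the change in the discounted counts from $h'$ onward caused by using $\pi'$ for one step before returning to $\pi''$. This is Lemma 1 of [18] with histories in place of states. It follows by telescoping over the policies that use $\pi'$ for $n$ steps and $\pi''$ afterwards, and the series converges by (1).

Let $\pi''$ be the policy defining $F(u,v)$. After $h$, and after any history outside $\mathcal H$, it follows one and the same stationary policy. Let $W_t$ be the discounted counts of that policy started in $t$, and put

$$A=\sum_a[\pi(a\mid h)-q(a\mid s)]\sum_{\sigma,t}p(\sigma,t\mid s,a)\,(e_\sigma+\beta_\sigma W_t).$$

Replacing $u$ by $u-\eta$ makes every nonzero $\Delta(h')$ equal to $-\eta A$. Replacing $v$ by $v+\eta$ makes every nonzero $\Delta(h')$ equal to $\eta A$. By (5), the two changes move $X(\beta)$ in opposite directions along one line. This proves the first assertion.

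Let $M(v)$ be the transition matrix of the stationary policy just mentioned, with each probability multiplied by its label. Its entries lie in our Banach algebra and are affine in $v$. By (1) the series $\sum_nM(v)^n$ converges, so $[I-M(v)]^{-1}$ exists and is smooth in $v$. Now $F$ is a polynomial expression in $u$, $v$, the labels and the entries of this inverse. So $F$ has bounded second derivatives on the square. The segment is a chord of the curve $F(u-\eta+\theta\eta,\ v+\theta\eta)$, $0\le\theta\le1$, and the second assertion follows. ∎

PROOF OF THEOREM 1. The implications 1° ⇒ 2° and 4° ⇒ 3° are trivial.

3° ⇒ 2°. In a one-choice model, let $a(w)$ be the probability of reaching the choice state having emitted $w$. Let $\nu_0,\nu_1$ be the laws generated from there by the two actions, and put $d=\nu_1-\nu_0$. Let $y$ be the law obtained by always taking action 0. Every policy has a law $y+bd$ with $0\le b(w)\le a(w)$, and the stationary laws are $y+\theta ad$, $0\le\theta\le1$. Since $d$ has mass zero, (2) gives

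$$X_{bd}(\beta)=\Big(\sum_wb(w)\beta^w\Big)X_d(\beta).$$

So the segment of stationary laws covers $y+bd$.

2° ⇒ 4°. First, stationary policies suffice in all simple models. Given a policy, select one choice state and regard the decisions at the others as chance moves. On unfolding the histories that have not reached the selected state into a tree, we obtain a one-choice model. So the policy can be made stationary at the selected state without lowering $\varphi$. Treat the choice states in turn.

Let the polytope $C$ cover $\mu$, and let $c>\max_C\varphi$. Let $D_0$ be the set of laws in $\Omega_{\rm fin}$ at distance less than $\epsilon$ from $C$, with $\epsilon$ so small that $\varphi<c$ on $D_0$. Put $D_{n+1}=H(D_n)$ and $D=\bigcup_nD_n$. By the preceding paragraph, $\varphi<c$ on $D$. The set $D$ is convex, and $H(D)=D$ because a model has only finitely many pure stationary policies.

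Now $C\subset\bar D$, and every discounted reward takes at $\mu$ a value that it takes on $C$. By Lemma 2, $\mu\in\bar D$. Hence $\varphi(\mu)\le c$.

4° ⇒ 1°. Fix an admissible model, and let $c$ exceed the maximum of $\varphi$ over its stationary laws. We first replace $\varphi$ by a Lipschitz function.

Put $\epsilon=1/(|\Sigma|+1)$. For $\xi\in\mathbb R^\Sigma$ with $|\xi|\le\epsilon$, let $\nu_\xi\in\Omega_1$ give mass $\epsilon+\xi_\sigma$ to each label $\sigma$. Then $X_{\nu_\xi}(\beta)-X_{\nu_0}(\beta)=\xi$ for all $\beta$. For $0<\delta<1$ define

$$m(\mu)=\min\big\{\epsilon,\ \inf\{|\xi|:\ \varphi((1-\delta)\mu+\delta\nu_\xi)>c\}\big\}.$$

The stationary laws form a compact set, so $m=\epsilon$ on that set when $\delta$ is small. Fix such a $\delta$.

Suppose $m\ge t$ on a segment or single point $C$, and that for every $\beta$ some $\nu\in C$ has $|X_\mu(\beta)-X_\nu(\beta)|\le\zeta$. We claim that

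$$m(\mu)\ge t-\zeta/\delta. \tag{6}$$

Indeed, let $t'\equiv|\xi|+\zeta/\delta<t$. On the polytope $(1-\delta)C+\delta\{\nu_{\xi'}:|\xi'|\le t'\}$ we have $\varphi\le c$, and this polytope covers $(1-\delta)\mu+\delta\nu_\xi$. So 4° gives (6).

We show by induction on $|\mathcal H|$ that $m(\mu_\pi)=\epsilon$ whenever $\pi$ is stationary outside $\mathcal H$. This holds for empty $\mathcal H$. Otherwise define $F$ as above, and let $L(t)$ be the infimum of $m(F(u,v))$ over $u-v=t$. The induction hypothesis gives $L(0)=\epsilon$.

By (2), (6) and the second assertion of Lemma 3, $m\ge L(u-v-\eta)-K\eta^2/\delta$ on the segment in that lemma. By (6) and the first assertion, the same bound holds at $F(u,v)$. Thus

$$L(t)\ge L(t-\eta)-K\eta^2/\delta .$$

Taking $n$ steps of size $1/n$ gives $L(1)\ge\epsilon-K/(n\delta)$. Hence $m(\mu_\pi)=L(1)=\epsilon$, and the induction is complete.

It follows that $\varphi((1-\delta)\mu_\pi+\delta\nu_0)\le c$. Letting $\delta\downarrow0$ gives $\varphi(\mu_\pi)\le c$ for every policy that is stationary after finitely many steps. By (1), the laws of these policies are dense in the laws of all policies. This proves 1°. ∎

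**3. Consequences.** Call a criterion *regular* if it satisfies the conditions of Theorem 1. Taking for $C$ a single point in 3° gives the first corollary.

COROLLARY 1. *A regular criterion depends on $\mu$ only through the function $X_\mu(\cdot)$.*

The coefficients of the power series $X_\mu$ are the probabilities that a given label is emitted after given numbers of each label. Thus a regular criterion takes no further account of the order of the past.

Call a criterion $\varphi$ *differentiable* if for each $\mu\in\Omega_{\rm fin}$ there is a function $U_\mu=O(\omega)$ on words such that $\varphi$ is continuously differentiable on every $\Omega_N$, with derivative $U_\mu$ at $\mu$. The functions $U_\mu$ are the local utilities of Machina [12].

COROLLARY 2. *A differentiable criterion is regular if and only if every $U_\mu$ is a discounted reward.*

PROOF. Necessity is Lemma 1. For sufficiency we verify 2°. The laws of a one-choice model lie in one $\Omega_N$, and only finitely many histories occur. Apply the first assertion of Lemma 3 at the discount vector of $U_{F(u,v)}$. This gives, uniformly in $u$ and $v$,

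$$\varphi(F(u,v))\le\max\{\varphi(F(u-\eta,v)),\ \varphi(F(u,v+\eta))\}+o(\eta).$$

Taking $n$ steps of size $1/n$ and letting $n\to\infty$ yields $\varphi(F(1,0))\le\max_u\varphi(F(u,u))$. Now use induction on $|\mathcal H|$. ∎

Both the rewards and the discount factors of $U_\mu$ may vary with $\mu$.

By 3°, every criterion of the form $h(X_\mu(\beta))$ is regular, and so is every criterion that is a supremum of such functions. This much also follows from the classical frequency argument. The next result concerns minima.

COROLLARY 3. *Let $\Theta$ be a compact metric space and let $\beta:\Theta\to B$ be continuous. Suppose that $G(\theta,\mu)\equiv h(\theta,X_\mu(\beta(\theta)))$ is jointly continuous and has, for each $\mu$, a unique minimizer $\theta(\mu)$. Then $\varphi(\mu)=\min_\theta G(\theta,\mu)$ is regular.*

PROOF. Both $\varphi$ and $\theta(\cdot)$ are continuous. Let the segment $\nu_t$, $0\le t\le1$, cover $\mu$, and put $\theta_t=\theta(\nu_t)$. Let $J(t)$ be the set of $t'$ with $X_{\nu_{t'}}(\beta(\theta_t))=X_\mu(\beta(\theta_t))$. It is a nonempty closed interval, and $J$ has a closed graph. By Kakutani's fixed point theorem, $t\in J(t)$ for some $t$. Then

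$$\varphi(\mu)\le G(\theta_t,\mu)=G(\theta_t,\nu_t)=\varphi(\nu_t),$$

which is 3°. ∎

EXAMPLE. Let $r_\tau\ne0$ and $0<\alpha_0<\alpha_1<1$. A decision maker who distrusts the discount factor $\alpha_0$ (cf. Chambers and Echenique [4]) might use

$$\varphi(\mu)=\min_{0\le\alpha\le\alpha_1}\big[r\cdot X_\mu(\alpha,\dots,\alpha)+K(\alpha-\alpha_0)^2\big].$$

The first two $\alpha$-derivatives of the first term are bounded over $\Omega$. So for large $K$ the minimizer is unique and interior, and $\varphi$ is regular. It is also concave.

Yet $\varphi$ is not a supremum of functions $h_j(X_\mu(\beta_j))$. Let $\mu$ charge $\emptyset$, $\tau$ and $\tau\tau$. For $0\le t\le\gamma$ put $d_t=\tau\tau-(1+t)\tau+t\emptyset$, so that $X_{d_t}(\beta)=(\beta_\tau-t)e_\tau$. For a fixed small $\eta>0$, passing to the laws $\mu\pm\eta d_t$ adds $\pm\eta r_\tau(\alpha-t)$ to the bracket. One of the two signs strictly lowers the minimum, by an amount that compactness bounds away from zero uniformly in $t$. But neither changes $X(\beta)$ when $\beta_\tau=t$. So any minorant $h(X(\beta))$ of $\varphi$ falls short of $\varphi$ at $\mu$ by at least that amount.

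Such examples disappear when randomization is forbidden.

COROLLARY 4. *A criterion has a pure stationary maximizer in every admissible model if and only if it is a supremum of nondecreasing functions, with values in $[-\infty,\infty)$, of discounted rewards.*

PROOF. For a discounted reward, Corollary 2 of [18] applies to the transition matrices weighted by $\beta$. Together with (5) it gives a pure stationary maximizer. This proves sufficiency.

Conversely, a model with one initial choice between two laws shows that $D=\{\varphi<c\}\cap\Omega_{\rm fin}$ is convex. It is relatively open, and $H(D)=D$. Suppose $\varphi(\mu)>c$. If $D$ is empty, the constant $c$ is a minorant of $\varphi$. Otherwise Lemma 2 gives a discounted reward $U$ with $U(\mu)>\sup_DU$. The function equal to $c$ where $U>\sup_DU$, and to $-\infty$ elsewhere, is then a minorant of $\varphi$ that equals $c$ at $\mu$. ∎

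Finally, give the set of finite and infinite words its usual compact topology. Every model, transient or not, generates laws on this set.

COROLLARY 5. *Let $\varphi$ be a weakly continuous function of such laws. Stationary policies suffice for $\varphi$ in every model if and only if its restriction to $\Omega$, with $\gamma=1$, satisfies* 3°.

PROOF. Necessity follows from Theorem 1. Conversely, multiplying all transition probabilities by $1-\epsilon$ makes a model admissible. Under every policy it changes the law of the first $n$ labels by at most $n\epsilon$ in total variation. The space of laws is weakly compact, so $\varphi$ is uniformly continuous. Therefore the supremum over all policies and the supremum over stationary policies both pass to the limit as $\epsilon\downarrow0$. The latter is attained, since stationary laws depend weakly continuously on the policy. ∎

**4. Criteria depending on expected rewards: general case.**

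*Preliminaries.* In this section a model has arbitrary rewards $r(s,a)\in\mathbb R^k$, arbitrary substochastic transition probabilities and an initial distribution. We compare stationary policies with *finite memory* policies, that is, those implemented by a finite randomized automaton. The *stream* of a policy is its sequence $x=(x_0,x_1,\dots)$ of expected rewards.

The streams of finite Markov chains form a linear space $\mathcal R$ that is closed under delay. It contains the eventually constant sequences and the streams of all finite memory policies. We identify $\xi\in\mathbb R^k$ with a constant stream, and $|\cdot|$ is now the maximum norm. A set of streams is *bounded* if all their terms lie in one bounded set.

Put $\hat x(z)=\sum_tz^tx_t$ and call $V_x(z)=(1-z)\hat x(z)$ the *curve* of $x$. It is a rational function of the discount factor $z$. By the Laurent expansion [18, Theorem 3] it is continuous on $[0,1]$, and $V_x(1)$ is the gain. The eventually constant streams are those with polynomial curves.

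A criterion is now a function $\Phi:\mathcal R\to\mathbb R$ such that

$$\Phi(x+\xi)\to\Phi(x)\quad\text{as }\xi\to0\text{ in }\mathbb R^k,\ \text{uniformly for } x \text{ in bounded sets.} \tag{7}$$

Call $\Phi$ *regular* if in every model its supremum over finite memory policies equals its supremum over stationary policies.

A *path* is a bounded family of streams $y_\alpha$, $0\le\alpha\le1$, with $V_{y_\alpha}(z)$ jointly continuous. For $0<\theta\le1$, let $G_\theta d$ be the stream $d$ delayed by a geometric time with success probability $\theta$. Its curve is $b_\theta V_d$, where

$$b_\theta(z)=\theta/[1-(1-\theta)z].$$

Put $G_0d=0$ and $b_0=0$.

THEOREM 2. *A function $\Phi:\mathcal R\to\mathbb R$ satisfying* (7) *is regular if and only if both of the following hold.*

(D) *$\Phi(x)\le\sup_\alpha\Phi(y_\alpha)$ for every path with $V_{y_\alpha}(\alpha)=V_x(\alpha)$ for all $\alpha\in[0,1]$.*

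(W) *$\Phi(y+td)\le\sup_{0\le\theta\le1}\Phi(y+G_\theta d)$ for all $y,d\in\mathcal R$ and $0\le t\le1$.*

The path in (D) need not come from any model. We reach it from short segments by means of two lemmas.

LEMMA 4. *Let $\Phi$ be regular, let $y\in\mathcal R$, and let $d$ be eventually constant. Let $b$ be the curve of a scalar stream of a finite chain, with $0<b<1$ on $[0,1]$. Then $V_y+bV_d$ is the curve of a stream $x\in\mathcal R$, and $\Phi(x)\le\sup_{0\le\theta\le1}\Phi(y+\theta d)$.*

PROOF. Write $b=a_1/a$ in lowest terms with $a>0$ on $[0,1]$, and put $a_0=a-a_1$. Choose $0<\kappa<1$ such that $a_0$ and $a_1$ are positive on $[0,1/\kappa]$. By Bernstein's theorem [14], a polynomial positive on $[0,1]$ is, for all large $N$, a nonnegative combination of the polynomials $t^j(1-t)^{N-j}$. Taking $t=\kappa z$ gives

$$\frac{a_i(z)}{(1-\kappa z)^N}=\sum_{j=0}^Nc_{ij}\Big(\frac{(1-\kappa)z}{1-\kappa z}\Big)^j,\qquad c_{ij}\ge0 .$$

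Multiply $a_0,a_1,a$ by a common constant so that $\sum c_{ij}=\frac12$, and put $p=a/(1-\kappa z)^N$.

There are polynomials $u,u'$ with $ua_1+u'a=1$. Hence

$$\frac1{(1-z)a}=u\,\frac b{1-z}+u'\,\frac1{1-z}$$

is the generating function of a stream. The function $\hat d/p$ is a polynomial multiple of it, and so is also the generating function of a stream.

Consider a model that, with probability $\frac12$, runs a chain with stream $2y$. With probability $c_{0j}+c_{1j}$ it starts $j$ stages away from a state $s$. The stages pay nothing, and each is left with probability $1-\kappa$ per period. The time of arrival at $s$ then has the defective generating function $p$. At $s$, action 0 stops without reward, and action 1 starts a chain whose stream has generating function $\hat d/p$.

The stationary streams are $y+\theta d$. The policy that remembers $j$ and takes action 1 with probability $c_{1j}/(c_{0j}+c_{1j})$ has generating function $\hat y+b\hat d$. ∎

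Let $\mathcal C$ be the space of continuous functions from $[0,1]$ to $\mathbb R^k$, with the supremum norm.

LEMMA 5. *Let $m$ be a Lipschitz function on $\mathcal C$. Suppose that for all $Y,Y'\in\mathcal C$ its value at the function $(1-z)Y(z)+zY'(z)$ is at least its minimum on the segment joining $Y$ and $Y'$. If $\alpha\mapsto Y_\alpha\in\mathcal C$ is continuous and $Z(z)=Y_z(z)$, then*

$$m(Z)\ge\min_\alpha m(Y_\alpha). \tag{8}$$

PROOF. By approximation we may take $Y_\alpha(z)$ to be a polynomial in both variables. For $0\le a\le1-s$ put $Z_{s,a}(z)=Y_{a+sz}(z)$, and let $L(s)=\min_am(Z_{s,a})$. If $a\le1-s-\eta$, then

$$Z_{s+\eta,a}(z)=Z_{s,a+\eta z}(z)=(1-z)Z_{s,a}(z)+zZ_{s,a+\eta}(z)+O(\eta^2).$$

Each point of the segment joining $Z_{s,a}$ and $Z_{s,a+\eta}$ is within $O(\eta^2)$ of some $Z_{s,a+\theta\eta}$. Both estimates are uniform. So $L(s+\eta)\ge L(s)-O(\eta^2)$, whence $L(1)\ge L(0)$. This is (8). ∎

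PROOF OF THEOREM 2. Given $c$ and $\epsilon>0$, put

$$m(x)=\min\big\{\epsilon,\ \inf\{|\xi|:\Phi(x+\xi)>c\}\big\}.$$

Note that $m(x)>0$ implies $\Phi(x)\le c$. By (7), if the supremum of $\Phi$ over a bounded set is less than $c$, then $m=\epsilon$ on that set for small $\epsilon$. In both parts of the proof we shall show that

$$m(x)\ge m(y)-\max_z|V_x(z)-V_y(z)|. \tag{9}$$

Then $m$, as a function of the curve, extends uniquely to a Lipschitz function on $\mathcal C$.

*Necessity.* Consider a model that with probability $\frac12$ runs a chain with stream $2y$. Otherwise it starts in a state where one may either wait without reward or start a chain with stream $2d$. Its stationary streams are $y+G_\theta d$. Starting at once with probability $t$, and never otherwise, gives $y+td$. This proves (W).

To prove (9), suppose that all coordinates of $E\equiv V_x-V_y+\xi$ lie in $(-\delta,\delta)$ on $[0,1]$, where $\delta<m(y)$. Let $y^j$ be the stream whose curve is obtained from $V_y$ by adding the first $j$ coordinates of $E$. We claim that $\Phi(y^j+\xi')\le c$ whenever $|\xi'|\le\delta$ and the first $j$ coordinates of $\xi'$ vanish.

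This holds for $j=0$. The step from $j-1$ to $j$ is Lemma 4, applied to the stream $y^{j-1}+\xi'-\delta e_j$ with $d=2\delta e_j$ and $b=(E_j+\delta)/(2\delta)$. For $j=k$ the claim reads $\Phi(x+\xi)\le c$, which proves (9).

Lemma 4, applied to all translates by constants, now gives

$$m(Y+b(Y'-Y))\ge\min_\theta m(Y+\theta(Y'-Y))$$

for polynomials $Y,Y',b$ with $0<b<1$. By approximation the hypothesis of Lemma 5 holds. Given a path as in (D), take $c>\sup_\alpha\Phi(y_\alpha)$ and $\epsilon$ so small that $m=\epsilon$ on the path. Then (8) gives $m(x)=\epsilon$, so $\Phi(x)\le c$. This proves (D).

*Sufficiency.* Fix a model. Let $c$ exceed the supremum of $\Phi$ over its stationary streams, and take $\epsilon$ so that $m=\epsilon$ on them.

Applying (D) to $x+\xi$ and the path $y+\xi+V_x(\alpha)-V_y(\alpha)$ gives (9). Applying (D) and (W) to translates, and approximating by polynomials, gives (8) and also

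$$m(Y+t(Y'-Y))\ge\inf_\theta m(Y+b_\theta(Y'-Y)),\qquad Y,Y'\in\mathcal C,\ 0\le t\le1. \tag{10}$$

We use the following facts about $\alpha$-discounted state–action frequencies, $0<\alpha<1$ [1, Chapter 3]. They form the convex hull of those of the pure stationary policies. Each is reproduced by the stationary policy that chooses actions in proportion to their frequencies.

Let $\mathcal Z$ be the set of functions $\sum_ib_iV_{x_i}$, where the $x_i$ are streams of finitely many finite memory policies of the model and the $b_i$ are continuous nonnegative weights with sum one. Call a vector $g$ *good* if $m(Z)=\epsilon$ for every $Z\in\mathcal Z$ with $Z(1)=g$. It is enough to show that the gain of every finite memory policy is good.

A *cutoff* is a continuous $b:[0,1]\to[0,1]$ that equals one near $1$ and vanishes outside a small neighborhood of $1$. If $Z(1)=Z'(1)$, then $(1-b)Z+bZ'$ tends to $Z$ as that neighborhood shrinks.

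(i) Let $q$ be the stationary policy that chooses uniformly among the actions, and let $V_q$ be its curve. We show that $V_q(1)$ is good. By approximation it is enough to treat a $Z=\sum b_iV_{x_i}$ in which the weight of $q$ is positive everywhere and is one near $1$.

For $0<\alpha<1$, mix the $\alpha$-discounted frequencies with the weights $b_i(\alpha)$. Let $q_\alpha$ be the stationary policy that reproduces the result, taken uniform at unreachable states. Then $q_\alpha$ is continuous in $\alpha$, gives every action positive probability, and equals $q$ near $1$. Moreover $V_{q_\alpha}(\alpha)=Z(\alpha)$. Put $q_1=q$.

For a substochastic matrix $P$ with Cesàro limit $P^*$,

$$(1-z)(I-zP)^{-1}=P^*+(1-z)[I-z(P-P^*)]^{-1}(I-P^*),$$

and the inverse on the right exists on all of $[0,1]$ [18, Section 3]. Also $P^*$ is continuous in $P$ as long as the pattern of possible transitions, stopping included, is fixed [16]. So $V_{q_\alpha}\in\mathcal C$ is continuous in $\alpha\in(0,1]$.

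Replace $q_\alpha$ by $q_{\alpha_0}$ for $\alpha\le\alpha_0$. The function $\alpha\mapsto V_{q_\alpha}(\alpha)$ then tends uniformly to $Z$ as $\alpha_0\downarrow0$, because the streams of the model are bounded. By (8), $m(Z)=\epsilon$.

(ii) Let $f$ be a pure stationary policy. We show that $V_f(1)$ is good. The functions $V_f+b_\theta(V_q-V_f)$ have $m=\epsilon$. This follows from (i) for $\theta>0$, and from the stationarity of $f$ for $\theta=0$. By (10), $m=\epsilon$ on the segment joining $V_f$ and $V_q$. By (8),

$$m(V_f+b(V_q-V_f))=\epsilon\quad\text{for all continuous } b:[0,1]\to[0,1]. \tag{11}$$

By approximation it is enough to treat a $Z\in\mathcal Z$ that equals $V_f$ on some interval $[T,1]$. Take $T<T'<1$ and a cutoff $b$ that vanishes on $[0,T']$. Put $E=b(V_q-V_f)$. Consider the broken line from $Z+E$ to $V_f+E$ and then to $V_f$.

Its first leg consists of the functions $(1-b)[(1-t)Z+tV_f]+bV_q$, on which $m=\epsilon$ by (i). On its second leg $m=\epsilon$ by (11). All its members agree with $Z$ on $[T,T']$. Let $Y_\alpha$ traverse the broken line as $\alpha$ goes from $T$ to $T'$, and be constant before and after. Then $Y_z(z)=Z(z)$ for all $z$, so $m(Z)=\epsilon$ by (8).

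(iii) Let $Z_0,Z_1\in\mathcal Z$, and suppose $Z_0(1)$ and $Z_1(1)$ are good. We show that $(1-t)Z_0(1)+tZ_1(1)$ is good. Let $Z\in\mathcal Z$ have this value at $1$. Put $Y=(1-b)Z+bZ_0$ and $Y'=(1-b)Z+bZ_1$, where $b$ is a cutoff.

Each $Y+b_\theta(Y'-Y)$ lies in $\mathcal Z$, and its value at $1$ is $Z_0(1)$ or $Z_1(1)$. By (10), $m((1-t)Y+tY')=\epsilon$. Shrinking the cutoff gives $m(Z)=\epsilon$.

For any finite memory stream $x$ of the model and $0<\alpha<1$, the vector $V_x(\alpha)$ lies in the convex hull of the vectors $V_f(\alpha)$. By continuity the same is true at $\alpha=1$. So $V_x(1)$ is good by (ii) and (iii), and $\Phi(x)\le c$. ∎

*Concave criteria.* Applying (D) to the path $y+V_x(\alpha)-V_y(\alpha)$ and using (7) shows that a regular $\Phi$ is upper semicontinuous for the norm $\max_z|V_x(z)|$. Both remaining corollaries use this fact.

COROLLARY 6. *A concave $\Phi:\mathcal R\to\mathbb R$ satisfying* (7) *is regular if and only if it has one of the following forms.*

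1°. *$\Phi(x)=h(V_x(\alpha))$, where $0\le\alpha<1$ and $h$ is concave.*

2°. *$\Phi(x)=h(\lambda\cdot V_x(1))$, where $\lambda\in\mathbb R^k$ and $h$ is concave and nondecreasing.*

PROOF. Both forms satisfy (D). The first satisfies (W) because $b_\theta(\alpha)$ runs through $[0,1]$ with $\theta$. The second satisfies (W) because it is quasiconvex.

Conversely, a regular concave $\Phi$ is the infimum of its affine majorants that are continuous in the above norm. Let $\ell$ be the linear part of one of them, regarded as a function of curves. Put $M=\sup(\Phi-\ell)$, and choose $x$ with $\Phi(x)>M+\ell(V_x)-1$.

Suppose $\ell(zY)$ and $\ell((1-z)Y)$ have opposite signs for some polynomial $Y$. After multiplying $Y$ by a scalar, we have $\ell((\alpha-z)Y)\le-2$ for all $\alpha\in[0,1]$. Condition (D), for the path with curves $V_x+(\alpha-z)Y$, gives $\Phi(x)\le M+\ell(V_x)-2$, a contradiction.

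So these two functionals of $Y$ are nonnegative multiples of their sum. That is, $\ell(zY)=\alpha\ell(Y)$ for some $\alpha\in[0,1]$. Since polynomials are dense, $\ell(Y)=\lambda\cdot Y(\alpha)$ for some $\lambda$.

The linear parts of the majorants form a convex set. The average of two nonzero functionals of this form with different values of $\alpha$ is not of this form. Hence one $\alpha$ serves for all of them, and $\Phi(x)=h(V_x(\alpha))$ with $h$ concave.

If $\alpha=1$, then (W) says that $h$ is also quasiconvex. Each nontrivial set $\{h\ge t\}$ is then convex with convex complement, and so is a half-space. Nested half-spaces are parallel, which gives 2°. ∎

The example of Section 3 shows that Corollary 6 depends on the rewards being unrestricted.

*Sensitive discount criteria.* Veinott [18] compares the Laurent coefficients $y_{-1},y_0,\dots,y_n$ of the discounted return lexicographically. The last result shows that no real valued tradeoff among them that satisfies (7) can replace that comparison, even if randomization is allowed.

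COROLLARY 7. *Let $\Phi$ satisfy* (7) *and depend only on $y_{-1},\dots,y_n$. Then $\Phi$ is regular if and only if it is a quasiconvex function of the gain $y_{-1}$ alone.*

PROOF. The coefficients determine, and are determined by, the derivatives of $V_x$ at $1$ up to order $n+1$. Suppose $\Phi$ is regular, and let $x$ and $x'$ have the same gain. Let $x^N$ be the stream with curve

$$V_x+(1-z^N)^{n+2}(V_{x'}-V_x).$$

Then $\Phi(x^N)=\Phi(x)$, and $V_{x^N}\to V_{x'}$ uniformly. Upper semicontinuity gives $\Phi(x)\le\Phi(x')$, and symmetry gives equality. For a function of the gain alone, (D) holds trivially and (W) is quasiconvexity. ∎
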